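# How Much Independence Is Needed to Cross the Spectral Barrier? A Tight Tradeoff for Planted Partition and Submatrix Localization with a Growing Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an $n\times n$ noisy matrix contains $r$ hidden blocks of size $K=n/r$ whose means are raised by $\mu$. Chen and Xu showed that, up to logarithms, convex programming recovers the blocks when $\mu^2\gtrsim n/K^2$, and exhaustive search does so when $\mu^2\gtrsim 1/K$. We determine what can be achieved when the entries are only $D$-wise independent. For every $r\ge2$ and every $D\gtrsim\log n$, the minimax recovery boundary is
$$\mu^2\approx\frac1K\vee\Big(\frac{n}{K^2}\wedge\frac1D\Big)$$
up to polylogarithmic factors, both for Gaussian matrices and for dense graphs. Throughout the conjectured hard regime, recovery therefore needs independence of order $\mu^{-2}$, however much computation is allowed. The lower bound constructs noise that conceals many false partitions. Its main tools are a hypercontractive inequality for permutation-invariant graph polynomials and a bound on the cumulants of a random partition, both effective at orders polynomial in $n$.

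## 1 Introduction

We study two recovery problems in which nodes are assigned at random to $r$ clusters of expected size $K=n/r$.

- **Planted Partition:** Two of the $n$ nodes are adjacent with probability $p$ if they share a cluster, and with probability $q<p$ otherwise. The signal is $\mu=p-q$.
- **Submatrix Localization:** The nodes are the rows and columns of an $n\times n$ matrix. An entry has law $\mathcal N(\mu,1)$ if its row and column share a cluster, and law $\mathcal N(0,1)$ otherwise.

The number of clusters may grow with $n$ at any rate. For independent entries, Chen and Xu [4] located the information limit at $\mu^2\approx1/K$. They also showed that their convex relaxation stops working at the *spectral barrier* $\mu^2\approx n/K^2$. They called the region in between the *hard regime*, conjectured that it is computationally intractable, and asked for a finer spectrum of tradeoffs.

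Their two guarantees use randomness very differently. The convex program needs only row sums and a spectral norm to concentrate, which moments of order $\log n$ ensure. The analysis of maximum likelihood takes a union bound over exponentially many partitions. We ask how far the first guarantee can be improved, by any estimator, if only sets of $D$ entries are known to be independent.

### 1.1 Limited Independence: The Three Regimes

Ignoring polylogarithmic factors, the answer has three parts.

- **The Spectral Regime: $\log n\lesssim D\lesssim K^2/n$.** The boundary is $\mu^2\approx n/K^2$. Additional independence is of no use in this range.
- **The Tradeoff Regime: $K^2/n\lesssim D\lesssim K$.** The boundary is $\mu^2\approx1/D$. It sweeps across the whole hard regime as $D$ grows.
- **The Saturated Regime: $D\gtrsim K$.** The boundary is $\mu^2\approx1/K$, as under full independence.

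Table 1 restates this in the coordinates of [4, Figure 1]. For example, take $K=n^{3/4}$. Logarithmic independence suffices at $\mu^2=n^{-0.49}$, whereas order $n^{0.51+o(1)}$ is necessary and sufficient at $\mu^2=n^{-0.51}$.

| Regime of [4] | Parameters | Independence needed for recovery |
|---|---|---|
| Easy or simple | $\alpha<2\beta-1$ | $O(\log n)$ |
| Hard | $2\beta-1<\alpha<\beta$ | $n^{\alpha+o(1)}$ |
| Impossible | $\alpha>\beta$ | no order suffices |

*Table 1: The results for $\mu^2=n^{-\alpha}$ and $K=n^\beta$, with $\alpha,\beta\in(0,1)$.*

### 1.2 Discussions

**Why many clusters are difficult to hide.** We hide decoy partitions in the noise. Put $\theta=\mu K/\sqrt n$, so that $\theta\ll1$ in the hard regime. One decoy shifts the signed triangle count by about $r\theta^3$ standard deviations, which can be polynomially large. We cancel such shifts by applying a polynomial map to the remaining noise.

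**Why the exact order is difficult to reach.** By duality, we must control all nonnegative polynomials of degree $D$. Ordinary hypercontractivity charges a factor of up to $\sqrt D$ for each edge of a subgraph statistic. This leads to a condition like $D\theta^2\lesssim1$, which allows almost no independence near the spectral barrier. We show that for connected graphs without leaves, only the edges outside a spanning tree need be charged. Those edges carry a factor $\mu$ in place of $\theta$, which gives the correct condition $D\mu^2\lesssim1$.

### 1.3 Related Work

**Limited independence.** Alon and Nussboim [2] studied $D$-wise independent random graphs. They showed that order $\log n$ controls the spectrum and that order $\log^2n$ controls the clique number of dense graphs. Our upper bound uses moments in the same way. The repair of almost independent bits comes from Alon, Goldreich and Mansour [1]. O'Donnell and Zhao [13] combined duality with hypercontractivity for this purpose.

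**Low-degree lower bounds.** Schramm and Wein [15] introduced cumulant bounds for polynomial estimators. Many clusters are treated in [5, 12]. The scale $\mu^{-2}$ appears as a polynomial degree for a single submatrix in [16], and as the exponent of a running time for sparse PCA in [7].

**Decoys and quiet planting.** Steinhardt [18] used indistinguishable decoys to prove an information-theoretic lower bound for semirandom planted clique. Quiet planting [3, 10] hides a structure from low-degree tests approximately. We need the low-order marginals to be exactly correct.

**Moments of graph polynomials.** Latała [11] estimates moments of Gaussian chaoses with constants depending on the degree. Hsieh et al. [8] prove sub-Gaussian moment bounds of slowly growing order for a fixed connected subgraph count. Lemma 2 below allows both the graphs and the moments to have polynomial size.

### 1.4 Paper Organization and Notation

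Section 2 states the results, and Section 3 discusses their scope. Sections 4 and 5 prove the lower and upper bounds. Two combinatorial lemmas are proved in the appendix.

We write $a\vee b$ and $a\wedge b$ for the maximum and minimum. The symbols $C,c_0,c_1,\dots$ denote universal constants, and $C$ may change between occurrences. Throughout, $n$ exceeds a universal constant. For a random variable $g$, $\|g\|_s$ is its $L^s$ norm. For a matrix $B$, we put $B(S,T)=\sum_{i\in S,j\in T}B_{ij}$.

## 2 Main Results

Let $n=rK$ with $r\ge2$. Each node receives an independent uniform label in $[r]$. The cluster matrix has $Y^*_{ij}=1$ if $i$ and $j$ have the same label, and $Y^*_{ij}=0$ otherwise.

**Definition 1 ($D$-wise independent model).** A *$D$-wise independent model* is a conditional law of $A$ given $Y^*$ under which any $D$ entries are independent and have the following marginals.

- For submatrix localization, $A_{ij}\sim\mathcal N(\mu Y^*_{ij},1)$, where $0<\mu\le1$.
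- For planted partition, $A$ is symmetric with zero diagonal, and its entries are indexed by unordered pairs. Here $A_{ij}\sim\mathrm{Bernoulli}(q+\mu Y^*_{ij})$, where $\mu=p-q>0$ and $1/\log n\le p+q\le1$.

All statements apply to both problems unless we say otherwise.

### 2.1 The Lower Bound: Decoy Partitions

**Theorem 2.1 (Impossible).** *There is a universal constant $c_1$ with the following property. Let $D\ge1$ and $M\ge2$ be integers such that*
$$\frac1K\le\mu^2\le\frac{1}{M\log^{c_1}n}\Big(\frac n{K^2}\wedge\frac1D\Big).\tag{1}$$
*Then there is a $D$-wise independent model in which $(Y^*,A)$ is within total variation distance $2/\log n$ of a pair $(Y^{(1)},A')$. Here $Y^{(1)},\dots,Y^{(M)}$ are independent copies of $Y^*$, and $A'$ is a randomized function of their sum.*

Thus the data cannot single out the truth among $M$ unrelated partitions, even if the estimator knows the model. This rules out exact recovery and, as $M\to\infty$, any nonvanishing correlation with the truth.

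**Corollary 2.2.** *In the model of Theorem 2.1, every estimator satisfies*
$$\mathbb P[\hat Y=Y^*]\le\frac1M+\frac3{\log n}.$$
*Moreover, let $\bar Y=Y^*-\mathbb EY^*$. Every matrix-valued statistic with $\|\Xi(A)\|_F\le1$ satisfies*
$$\mathbb E\langle\Xi(A),\bar Y\rangle\le\Big(\frac1{\sqrt M}+\frac3{\sqrt{\log n}}\Big)\big(\mathbb E\|\bar Y\|_F^2\big)^{1/2}.$$

**Comparison to previous work.** The converses at the spectral barrier in [4, Theorems 2.7 and 3.4] concern one convex program. The bounds in [5, 12, 15, 16] concern polynomial estimators under full independence. Theorem 2.1 covers all estimators, under a weaker noise assumption whose order is optimal up to logarithms. The graphs with anomalously large independent sets in [2] have independence of order at most $\log n/\log\log n$. Here the order can be nearly $K$.

### 2.2 The Upper Bound: A Search Algorithm

Put $\epsilon=1/300$. Let $B=A$ for submatrix localization and $B=A-q\mathbf 1\mathbf 1^\top$ for planted partition.

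> **Algorithm 1 (Stable blocks).** Call a row set $S$ and a column set $T$ a *stable pair* if their sizes lie in $[K/2,2K]$ and, for all rows $i$ and columns $j$,
> $$\big|B(i,T)-\mu|T|\mathbf 1_{i\in S}\big|\le\epsilon\mu K,\qquad\big|B(S,j)-\mu|S|\mathbf 1_{j\in T}\big|\le\epsilon\mu K.$$
> Output the indicator matrix of the union of all stable blocks $S\times T$.

**Theorem 2.3 (Achievable).** *There is a universal constant $c_2$ such that, if $D\ge c_2\log n$ and*
$$\mu^2\ge c_2\Big[\frac{\log n}K\vee\Big(\frac n{K^2}\wedge\frac{\log^2n}D\Big)\Big],\tag{2}$$
*then Algorithm 1 returns $Y^*$ with probability at least $1-3/n$ in every $D$-wise independent model.*

The two theorems give the first two rows of Table 1. The last row is the usual single-node obstruction under full independence. Given all other labels, two values of the remaining label produce laws at KL divergence $n^{\beta-\alpha+o(1)}\to0$.

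### 2.3 Fully Independent Noise: Polynomial Threshold Functions

The construction also gives a lower bound for i.i.d. Gaussian noise. For this corollary only, we use the following result [21, Theorem 14]. If a law matches the standard Gaussian moments through degree $\tilde O(d^2/\delta^2)$, then it matches the expectation of the sign of every degree-$d$ polynomial to within $\delta$.

**Corollary 2.4.** *Consider submatrix localization with independent entries. Fix $\gamma>0$, and let $d\ge1$ satisfy $1/K\le\mu^2\le n^{-\gamma}(n/K^2\wedge d^{-2})$. Then*
$$\mathrm{Cov}\big(\operatorname{sign}P(A),\phi(Y^*)\big)\to0,$$
*uniformly over polynomials $P$ of degree at most $d$ and functions $\phi$ with values in $[-1,1]$.*

Hence, in the hard regime, threshold functions of degree up to almost $1/\mu$ cannot predict any balanced bit of the partition.

## 3 Discussion and Future Work

The order of independence provides a continuum of tradeoffs between the spectral barrier and the information limit. It also limits methods of proof. Any analysis that reaches the hard regime must use the joint behavior of about $\mu^{-2}$ entries at once. This supports the computational conjectures of [4] but does not prove them.

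Our lower bound has three restrictions. It uses independent labels, whereas [4] fixes the cluster sizes exactly. It allows no isolated nodes. For graphs it requires density at least $1/\log n$, so the sparse scaling $p=2q=n^{-\alpha}$ is not covered. Removing these restrictions, and finding the correct power of the logarithm, are natural next steps.

## 4 Proofs of the Lower Bounds

In this section, vectors are indexed by the edges of the complete graph on $[n]$, and $Y$ is the cluster vector of independent uniform labels. For submatrix localization we use $2n$ nodes and keep only the edges between rows and columns. This changes only constants.

The main step is the following construction.

**Proposition 4.1.** *There is a universal constant $c_0$ such that the following holds. Suppose $2\le r\le n$, $\mu^2\ge1/n$, and*
$$M\mu^2\,(D\vee n/r^2)\le\log^{-c_0}n.\tag{3}$$
*Let $W=\mu\sum_{j=2}^M(Y^{(j)}-\mathbb EY)$. There are random vectors $X$ and $\Delta$ such that $X$ is independent of $W$, the moments of $\Delta$ through degree $D$ equal those of $\mathcal N(0,2I)$, and*
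$$\mathbb P[\Delta\ne X+W]\le1/\log n.$$

We always take these vectors independent of $Y^*=Y^{(1)}$. Outside the exceptional event, $\mu Y^*+\Delta$ then coincides with a randomized function of $\sum_jY^{(j)}$.

### 4.1 Proof of Theorem 2.1

Set $\rho=\mu/(p+q)$ for planted partition and $\rho=2\mu\sqrt{\log n}$ for submatrix localization. We first construct $D$-wise independent signs with means $\rho(2Y_e^*-1)$.

**From moments to signs.** Choose $\mu'\in[\rho,9\rho]$ with $e^{-1}\sin(\mu'/2)=\rho$, and put $D'=2\lceil4D\log n\rceil$. For large $c_1$, condition (1) lets us apply Proposition 4.1 with parameters $(\mu',D')$. Given $Y^*$ and $\Delta$, draw independent signs $S_e$ with means
$$\sin(\mu'Y_e^*+\Delta_e-\mu'/2).$$

Fix $Y^*$, and let $P$ be the law of $S$. If $\Delta$ were Gaussian, this law would be the product law $Q$ with means $\rho(2Y^*_e-1)$.

A product of at most $D$ of the sines is a combination of functions $e^{i\langle\xi,\Delta\rangle}$ with $\|\xi\|^2\le D$. The absolute values of its coefficients sum to one. By Taylor's theorem and moment matching, the moments of $P$ and $Q$ of order at most $D$ therefore differ by at most
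$$\frac{2(2D)^{D'/2}(D'-1)!!}{D'!}=\frac{2D^{D'/2}}{(D'/2)!}\le n^{-4D}.$$

**Exact independence.** For an edge set $F$, let $\chi_F$ be the product of the signs in $F$ after standardizing them under $Q$. For $1\le|F|\le D$ we have $|\chi_F|\le2^D$ and $|\mathbb E_P\chi_F|\le2^Dn^{-4D}$. There are at most $(n^2/2)^D$ such sets, so
$$Q'=Q\cdot\Big(1-(n-1)\sum_{1\le|F|\le D}(\mathbb E_P\chi_F)\,\chi_F\Big)$$
is a probability law. Under $(1-\frac1n)P+\frac1nQ'$, each of these $\chi_F$ has mean zero. This mixture thus has exactly the $D$-wise marginals of $Q$, and we draw $S$ from it.

**The observations.** For planted partition, keep each edge having $S_e=1$ independently with probability $p+q$. The edge probabilities are then $p$ and $q$.

For submatrix localization, write a variable with law $\mathcal N(\mu Y_e^*,1)$ as $\mu/2+x_e$. The law of $|x_e|$ does not depend on $Y_e^*$. Given $|x_e|$, the sign of $x_e$ has mean $(2Y_e^*-1)\tanh(\mu|x_e|/2)$.

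Draw the magnitudes independently. If $|x_e|\le4\sqrt{\log n}$, obtain its sign by multiplying $S_e$ by an independent sign with mean $\tanh(\mu|x_e|/2)/\rho\le1$. Otherwise draw the sign afresh using $Y^*_e$. The probability that the second case ever occurs is at most $1/n$.

Both constructions give $D$-wise independent models. Outside events of total probability $1/\log n+2/n$, the observation coincides with a randomized function of $\sum_jY^{(j)}$. ∎

### 4.2 Proof of Corollaries 2.2 and 2.4

The entries of $Y$ at a fixed node are i.i.d. Bernoulli$(1/r)$. Hence the probability that two of the $M$ copies coincide is at most $M^2e^{-K/2}$. This is at most $1/\log n$, because (1) gives $K\ge M\log^{c_1}n$. When the copies are distinct, an estimator equals at most one of them. The first claim of Corollary 2.2 follows by symmetry.

Symmetry also gives
$$\mathbb E\langle\Xi(A'),\bar Y^{(1)}\rangle=\mathbb E\Big\langle\Xi(A'),\frac1M\sum_j\bar Y^{(j)}\Big\rangle\le\big(\mathbb E\|\bar Y\|_F^2/M\big)^{1/2}.$$
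Applying Cauchy–Schwarz on the event where the coupling fails proves the second claim.

For Corollary 2.4, apply Proposition 4.1 with signal $\sqrt2\mu$, $M=\lceil\log n\rceil$ and $D=\lceil d^2n^{\gamma/2}\rceil$. Conditionally on $Y^*$, the quoted theorem lets us replace the Gaussian noise by $\Delta/\sqrt2$ at a cost of $o(1)$. The same symmetrization, applied to $\phi-\mathbb E\phi$, bounds the resulting covariance in absolute value by $M^{-1/2}+O(1/\log n)$. ∎

### 4.3 Proof of Proposition 4.1

A multigraph $H$ is a vector of edge multiplicities, and $V(H)$ is its set of non-isolated vertices. Put $H!=\prod_eH_e!$. Let $\mathrm{He}_H$ be the corresponding product of monic Hermite polynomials. We also write it as a Wick product ${:}Z_{e_1}\cdots Z_{e_k}{:}$, where $e_1,\dots,e_k$ lists the edges of $H$.

We use standard Gaussian calculus [9]: integration by parts, hypercontractivity, and the expansion of a product of Wick products as a sum over matchings between different factors.

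Let $\kappa_k(e_1,\dots,e_k)$, also written $\kappa_H$, be the joint cumulant of $Y_{e_1},\dots,Y_{e_k}$. The next two lemmas are proved in the appendix.

**Lemma 1.** *Let $H$ have $k\ge2$ edges, $v$ vertices and degrees $d_i$. If $\kappa_H\ne0$, then in every division of its edges into two nonempty parts, the parts share at least two vertices. In particular, $H$ is connected and has minimum degree at least two. Moreover,*
$$|\kappa_H|\le4^k\,r^{-(v-1)}\prod_id_i^{d_i/2}.$$

Suppose $H$ has $k$ edges, $c$ components, and $v_2$ vertices of degree at least two. Define
$$\tau(H)=k-v_2+c.$$

**Lemma 2.** *Let $g$ be a linear combination of polynomials $\mathrm{He}_H(Z)$, with $Z$ standard Gaussian, that is invariant under permutations of $[n]$. Suppose each $H$ in it has $k\ge1$ edges, $v$ vertices and $\tau(H)\le j$. Then for every even $s\ge2$ with $sk\le n$,*
$$\|g\|_s\le C^ks^{j/2}\|g\|_2.$$

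We also need a standard consequence of hypercontractivity. If $\Phi\ge0$ is a polynomial of degree at most $d$ in Gaussian variables, then
$$|\mathbb E[g\Phi]|\le9^{d/s}\,\|g\|_s\,\mathbb E\Phi\qquad(s\ge2).\tag{4}$$
Indeed, $\|\Phi\|_4\le3^{d/2}\|\Phi\|_2$ and $\|\Phi\|_2\le\|\Phi\|_1^{1/3}\|\Phi\|_4^{2/3}$ give $\|\Phi\|_2\le3^d\|\Phi\|_1$. Now use Hölder's inequality together with $\|\Phi\|_{s/(s-1)}\le\|\Phi\|_1^{1-2/s}\|\Phi\|_2^{2/s}$.

**The construction.** Put
$$L=\lceil3\log n\rceil,\qquad\theta=\mu\sqrt n/r,\qquad\eta=\theta\vee\mu\sqrt D.$$
The hypotheses give $\sqrt M\eta\le\log^{-c_0/2}n$ and $2DL^3\le n$. For $t\in[0,1]$ define
$$T_k=-\frac{(M-1)(t\mu)^k}{k!}\,\kappa_k,\qquad V_t(Z)_e=\sum_{k=2}^L\ \sum_{e_2,\dots,e_k}T_k(e,e_2,\dots,e_k)\,{:}Z_{e_2}\cdots Z_{e_k}{:}\,.$$
Let $Z,Z'$ be standard Gaussian vectors, independent of each other and of $W$, and set
$$U_t=Z+V_t(Z)+Z'+tW.$$

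Fix a nonzero polynomial $f\ge0$ of degree at most $D$, and let $J(t)=\mathbb Ef(U_t)$. With $\delta=1/\log n$, we will show that
$$J(1)\le(1+\delta)J(0).\tag{5}$$

**The derivative.** The cumulant expansion, which is exact for polynomials, gives
$$\mathbb E\langle tW,\nabla f(U_t)\rangle=-\sum_{k\ge2}k\,\mathbb E\langle T_k,\nabla^kf(U_t)\rangle.$$
Gaussian integration by parts gives
$$\mathbb E\langle t\,\partial_tV_t,\nabla f(U_t)\rangle=\sum_{k=2}^Lk\sum_{e_1,\dots,e_k}T_k(e_1,\dots,e_k)\,\mathbb E\,\partial_{Z_{e_2}}\cdots\partial_{Z_{e_k}}\big[(\partial_{e_1}f)(U_t)\big].$$
Expand the last expression by the chain rule. The terms in which no derivative falls on $V_t$ cancel the terms $k\le L$ of the preceding display. Therefore
$$tJ'(t)=-\sum_{L<k\le D}k\,\mathbb E\langle T_k,\nabla^kf(U_t)\rangle+\mathrm{Rem},\tag{6}$$
where Rem collects the terms in which $V_t$ is differentiated.

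**High orders.** Let $g_{k,v}=\sum_H\kappa_H\mathrm{He}_H/H!$, summed over multigraphs with $k$ edges and $v$ vertices. By Lemma 1, only $v\le k$ contributes, and then $\tau(H)=k-v+1$.

On a given vertex set there are at most $4^k$ degree sequences. Each is realized by at most $(2k)!/\prod_id_i!$ ordered edge lists. Since $\prod_id_i^{d_i}/d_i!\le e^{2k}$, Lemma 1 yields
$$\|g_{k,v}\|_2^2=\sum_H\frac{\kappa_H^2}{H!}\le C^k\,\frac{(2k)!}{k!}\,\frac{n^v}{v!}\,r^{-2(v-1)}\le C^kr^2\Big(\frac n{r^2}\Big)^vk^{k-v}.$$
Take $s=2\lceil D/k\rceil\le4D/k$. Lemma 2 gives
$$\mu^k\|g_{k,v}\|_s\le C^kr\sqrt D\,\theta^v(\mu\sqrt D)^{k-v}\le n^2(C\eta)^k.$$

Integration by parts in $Z'$ shows that
$$\mathbb E\langle T_k,\nabla^kf(U_t)\rangle=-(M-1)(t\mu)^k\sum_v\mathbb E[g_{k,v}(Z')f(U_t)].$$
Apply (4) conditionally on $(Z,W)$, noting that $9^{D/s}\le3^k$. The sum in (6) is then at most
$$t^2n^2\sum_{k>L}(C\sqrt M\eta)^kJ(t)\le t^2J(t)/n\tag{7}$$
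in absolute value.

**The remainder.** Call the arguments of a tensor its *legs*. Each term of Rem contains the tensor displayed above and between one and $L-1$ further tensors, which come from differentiated copies of $V_t$. Each further tensor is contracted with the first along at least one leg. The first leg of every tensor indexes a derivative of $f$.

Convert the derivatives of $f$ into a Wick product in $Z'$, and expand the product of the Wick products in $Z$. This gives
$$\mathrm{Rem}=\sum_\Gamma a_\Gamma\,\mathbb E[R_\Gamma(Z,Z')f(U_t)],\qquad 0\le a_\Gamma\le L.$$
Here a *diagram* $\Gamma$ consists of:

- tensors $T_{k_1},\dots,T_{k_m}$, with $2\le m\le L$ and $2\le k_l\le L$;
- a partial matching of their legs, with no pair inside one tensor, in which every tensor has both a matched leg and a free leg;
- a choice of $Z$ or $Z'$ for each free leg.

The polynomial $R_\Gamma$ is a sum over assignments of edges to legs in which matched legs receive the same edge. The summand is the product of the tensor entries times the Wick product of the free legs.

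**Lemma 3.** *If $\Gamma$ has $\ell=\sum_lk_l$ legs, then $\|R_\Gamma\|_{2DL}\le t^2(L^C\sqrt M\eta)^\ell$.*

We prove this in Section 4.3.1. There are at most $2^\ell(\ell+2)^\ell$ diagrams with $\ell$ legs, and $4\le\ell\le L^2$. Given $W$, the polynomial $f(U_t)$ has degree at most $DL$ in $(Z,Z')$. For large $c_0$, inequality (4) and Lemma 3 therefore give $|\mathrm{Rem}|\le t^2J(t)/\log^2n$.

Together with (6) and (7), this yields $J'(t)\le2J(t)/\log^2n$, which proves (5).

**Exact moments.** Consider the linear functional
$$\Lambda f=\mathbb Ef(U_0)-(1-\delta)\,\mathbb Ef(U_1)$$
on polynomials of degree at most $D$. By (5), it is strictly positive on every nonzero nonnegative polynomial. It therefore lies in the interior of the dual cone of the nonnegative polynomials.

That dual cone is the closure of the convex cone generated by point evaluations. In finite dimension, a convex set contains the interior of its closure. Hence $\Lambda$ is integration against a finitely supported positive measure $\nu$, whose mass is $\Lambda1=\delta$.

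Let $\Delta=U_1$ with probability $1-\delta$, and draw $\Delta$ from $\nu/\delta$ otherwise. Its moments through degree $D$ are those of $U_0\sim\mathcal N(0,2I)$. Taking $X=Z+V_1(Z)+Z'$ completes the proof. ∎

#### 4.3.1 Proof of Lemma 3

Divide the edge assignments into orbits under permutations of $[n]$. There are at most $(2\ell)^{2\ell}\le L^{C\ell}$ orbits. The product of the tensor entries is constant on each. Fix an orbit on which it is nonzero.

Let $H_l$ be the multigraph assigned to tensor $l$, and put $a=\sum_l(|V(H_l)|-1)$. Let $H$ be the multigraph of the free legs, with $k$ edges and $v$ vertices. Let $w$ be the number of vertices used by the assignment that lie outside $V(H)$.

We have $\mu/r\le\eta/\sqrt n$, $\mu\le\eta/\sqrt D$ and $m\le\ell/2$. By Lemma 1, the product of the tensor entries is at most
$$t^2(4L\sqrt M\eta)^\ell\,n^{-a/2}D^{-(\ell-a)/2}\tag{8}$$
in absolute value.

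Next consider the sum of the Wick products over the orbit. Its even moments count pairings, so they can only increase when $Z'$ is replaced by $Z$ inside each Wick product. Call the resulting polynomial $g$.

The orbit has at most $n^{v+w}$ elements, spread equally over at least $(n/v)^v$ copies of $H$. Hence $\|g\|_2^2\le k!\,v^vn^{v+2w}$. Since $2DLk\le n$, Lemma 2 gives
$$\|g\|_{2DL}\le L^{C\ell}\,n^{(v+2w)/2}D^{\tau(H)/2}.\tag{9}$$
Because $1\le D\le n$, the lemma follows from (8), (9) and the two inequalities
$$v+2w\le a,\qquad v+2w+\tau(H)\le\ell.\tag{10}$$

*First inequality.* Let $m_x$ be the number of graphs $H_l$ containing the vertex $x$. Every endpoint of a matched leg has $m_x\ge2$. This includes all $w$ vertices outside $H$.

By Lemma 1, each $H_l$ has at least two vertices lying on both a free leg and a matched leg of $H_l$. Such a vertex belongs to $H$, and it plays this role for at most $m_x\le2(m_x-1)$ values of $l$. Thus $\sum_{x\in V(H)}(m_x-1)\ge m$, and
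$$a+m=\sum_xm_x\ge2w+v+m.$$

*Second inequality.* Let $G$ have one edge for each matched pair, so that its degrees sum to $\ell-k$. If $H$ has $v_1$ leaves and $c$ components, the claim is equivalent to $2w+v_1+c\le\ell-k$. We make three observations.

- Each of the $w$ vertices outside $H$ has degree at least two in $G$, because every $H_l$ has minimum degree at least two.
- Each leaf of $H$ has degree at least two in $G$. The tensor owning its free leg has another leg there, which must be matched to a second tensor. That second tensor has at least two legs at the vertex, all of them matched.
- Each component of $H$ meets $G$, because every $H_l$ is connected and contains a matched leg.

A component with $b$ leaves thus contributes at least $2b\vee1\ge b+1$ to the degree sum of $G$. This proves (10). ∎

## 5 Proof of Theorem 2.3

Condition (2) gives $K\ge c_2\log n$. With probability at least $1-1/n$, all row clusters $C_a$ and column clusters $C'_a$ have sizes in $[K/2,2K]$. Fix such a $Y^*$, and put $N=B-\mu Y^*$.

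**Concentration.** We claim that, with probability at least $1-2/n$,
$$|N(i,C'_a)|\vee|N(C_a,j)|\le\epsilon\mu K\quad\text{for all }i,j,a,\tag{11}$$
$$|N(S,T)|\le\epsilon\mu K\,(|S|\vee|T|)\quad\text{whenever }|S|,|T|\le2K.\tag{12}$$

Moments of order at most $D$ are the same as under full independence. For even $d\le D$, the sub-Gaussian moment bound and Markov's inequality give
$$\mathbb P\big[|N(S,T)|>C\sqrt{d|S||T|}\big]\le e^{-d}.\tag{13}$$
In the graph case, the diagonal contributes at most $\sqrt{|S||T|}$ and is absorbed in $C$. Taking $d=2\lceil2\log n\rceil$ and a union bound proves (11).

Suppose first that $\mu^2\ge c_2n/K^2$. For the same $d$, the spectral norm bound for independent sub-Gaussian entries [19] gives
$$\mathbb E\|N\|^d\le\mathbb E\operatorname{tr}(N^\top N)^{d/2}\le n(C\sqrt n)^d.$$
Thus $\|N\|\le\epsilon\mu K$ with probability at least $1-1/n$, which implies (12).

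Suppose instead that $\mu^2\ge c_2\log^2n/D$. Put $t=\lceil c_3\mu^{-2}\log n\rceil$, where $c_3$ is large and $c_2$ is larger still, so that $t\le K$. For each $m\le t$, apply (13) with $d=2\lceil3m\log n\rceil\le D$ to the at most $n^{2m}$ pairs of nonempty sets with $|S|\vee|T|=m$. With probability at least $1-1/n$, all these pairs satisfy
$$|N(S,T)|\le\epsilon\mu tm/8.$$
For $t<m\le2K$, cut each set into at most $2m/t$ pieces of size at most $t$. This gives $|N(S,T)|\le\epsilon\mu m^2/2$, and (12) follows.

**Stable pairs are true blocks.** By (11), every true block is stable. Conversely, let $(S,T)$ be stable. Summing its row conditions and using (12), we get
$$\sum_a|S\cap C_a|\,|T\cap C'_a|\ge|S||T|-4\epsilon K^2\ge(1-16\epsilon)|S||T|.$$
Hence a single label $a$ covers at least a fraction $1-32\epsilon$ of both $S$ and $T$.

Every $i\in C_a\setminus S$ then has $N(i,T)\le-\mu K/4$, so (12) gives $|C_a\setminus S|\le8\epsilon K$. The same holds for columns. Thus $S'=S\triangle C_a$ and $T'=T\triangle C'_a$ have size at most $72\epsilon K$.

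By symmetry, assume $|S'|\ge|T'|$. Stability and (11) show that
$$N(i,T\setminus C'_a)-N(i,C'_a\setminus T)$$
is at least $(\frac12-74\epsilon)\mu K\ge\mu K/4$ for $i\in S\setminus C_a$, and at most $-\mu K/4$ for $i\in C_a\setminus S$. Sum these inequalities with signs, and apply (12) to the four resulting blocks:
$$\mu K|S'|/4\le4\epsilon\mu K|S'|.$$
Therefore $S'=T'=\emptyset$. ∎

## Appendix A Proof of Lemma 1

Suppose two families of edges share at most one vertex. Given that vertex's label, the corresponding families of variables $Y_e$ are independent. By symmetry, their laws do not depend on that label. They are therefore independent, and the joint cumulant vanishes. This proves the first claim, and we may assume that $H$ is connected.

Treat parallel edges as distinct. For an edge set $P$, put $m(P)=\mathbb E\prod_{e\in P}(Y_e-1/r)$. This quantity is multiplicative over components. For connected $P$, expanding the product gives
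$$|m(P)|\le2^{|P|}r^{-(|V(P)|-1)}.\tag{14}$$
If $P$ has a bridge, then $m(P)=0$. To see this, apply a uniform cyclic shift to the labels on one side of the bridge.

Mayer's expansion gives
$$\kappa_H=\sum_{\mathcal P}\varphi(\mathcal P)\prod_{P\in\mathcal P}m(P).$$
Here $\mathcal P$ ranges over partitions of the edges into connected parts. Its *intersection graph* joins parts that share a vertex, and $\varphi(\mathcal P)=\sum_F(-1)^{|F|}$, summed over the connected spanning edge sets $F$ of that graph. To verify the formula, write a moment as a sum over such partitions, with a factor $1-\mathbf 1\{P,P'\text{ meet}\}$ for each pair of parts. Expanding and grouping by components yields the moment–cumulant relation.

The number $\varphi(\mathcal P)$ is the linear coefficient of the chromatic polynomial of the intersection graph. The absolute values of all the coefficients sum to the number of acyclic orientations [17]. Also, $\sum_P(|V(P)|-1)\ge v-1$. By (14),
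$$|\kappa_H|\le2^kr^{-(v-1)}\mathcal A,$$
where $\mathcal A$ counts partitions into connected bridgeless parts, equipped with an acyclic orientation of the intersection graph. Such an orientation linearly orders the parts at each vertex of $H$.

We bound $\mathcal A$ by an encoding in the spirit of Wilson's cycle popping [20].

**Encoding.** By Robbins' theorem [14], each part has a strongly connected orientation. Reversing it if necessary, we may assume that
$$\prod_{e\in P}d_{\mathrm{tail}(e)}\le\prod_{e\in P}\sqrt{d_{\mathrm{tail}(e)}d_{\mathrm{head}(e)}}.$$
For each edge, record its direction and the rank of its part among the parts at its tail. There are at most $2^k\prod_id_i^{d_i/2}$ possible records.

**Decoding.** Consider the digraph of the edges of rank one. Take a strongly connected component that no edge leaves. Along any rank-one edge, the first part at the head equals or precedes the first part at the tail. By acyclicity, all vertices of the component have the same first part $P$.

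The rank-one edges out of these vertices are exactly their outgoing edges in $P$. Since $P$ is strongly connected, the component is exactly $P$, and $P$ is first at all its vertices. Delete $P$, lower the ranks at its vertices, and repeat. This recovers both the partition and the acyclic orientation.

Hence $\mathcal A\le2^k\prod_id_i^{d_i/2}$, which proves the lemma. ∎

## Appendix B Proof of Lemma 2

Write $g=\sum_H\hat g_Hh_H$ in the orthonormal basis $h_H=\mathrm{He}_H/\sqrt{H!}$. Let $\Pi$ be the projection onto polynomials of degree at most $sk$. Since $\mathbb Eg^s=\langle1,(\Pi g\Pi)^s1\rangle$, it suffices to bound $|\mathbb E[g\psi\psi']|$ for polynomials $\psi,\psi'$ of unit norm and degree at most $sk$.

The formula for triple products of Hermite polynomials gives
$$\mathbb E[g\psi\psi']=\sum_{G,H_1,H_2}\hat g_H\,\hat\psi_{G+H_1}\hat\psi'_{G+H_2}\sqrt{\binom H{H_1}\binom{G+H_1}{H_1}\binom{G+H_2}{H_2}},\tag{15}$$
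where $H=H_1+H_2$ and the binomial coefficients are products over edges. Put $B=V(H_1)\cap V(H_2)$ and $b=|B|$.

**Splitting into trails.** Choose a rooted spanning tree in each component of $H$. At every non-root vertex of degree at least two, tie the parent edge to one other incident edge. The ties join the edges into trails.

No trail closes up through its ties, since it would then be a cycle made entirely of parent edges. There are at least $v_2-c$ ties, so there are at most $\tau(H)\le j$ trails.

Now remove the ties at $B$. This splits $H_1$ and $H_2$ into $j_1$ and $j_2$ trails, with $j_1+j_2\le j+b$. All remaining ties lie at distinct vertices outside $B$. Fix one such splitting for each pair $(H_1,H_2)$, and group (15) according to $(b,j_1,j_2)$. There are at most $C^k$ groups, so it suffices to bound one of them.

For $a=1,2$, define the weights
$$w_a=\prod_{i\in V(H_a)\setminus B}\frac1{\deg_{G+H_a}(i)}.$$
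For fixed $(G,B)$, Cauchy–Schwarz bounds the contribution by $\sqrt{\Sigma\Psi_1\Psi_2}$, where
$$\Sigma=\sum_{H_1,H_2}\frac{\hat g_H^2}{w_1w_2}\binom H{H_1},\qquad\Psi_1=\sum_{H_1}w_1\binom{G+H_1}{H_1}\hat\psi_{G+H_1}^2,$$
and $\Psi_2$ is defined in the same way. The sum in $\Psi_1$ runs over all $H_1$ that have at most $k$ edges, contain $B$, and split into $j_1$ trails tied at distinct vertices outside $B$.

**Bounding $\Sigma$.** We have $\sum_{H_1}\binom H{H_1}=2^k$ and
$$\frac1{w_1w_2}\le4^k\prod_{i\in V(H)\setminus B}(1+\deg_G(i)).$$
Also, $\sum_{i\in[n]}(1+\deg_G(i))\le n+2sk\le3n$. By invariance, the squared coefficients of $g$ on any one vertex set of size $v$ sum to $\|g\|_2^2/\binom nv$. Using $v\le2k$, we obtain
$$\Sigma\le8^k\,\frac{\|g\|_2^2}{\binom nv}\,\frac{(3n)^{v-b}}{(v-b)!}\le C^k\Big(\frac kn\Big)^b\|g\|_2^2.\tag{16}$$

**Bounding $\Psi_1$.** Fix $G_1=G+H_1$, and regard its parallel edges as distinct. The factor $\binom{G_1}{H_1}$ counts the edge subsets of $G_1$ that form $H_1$. Such a subset is determined by three pieces of data:

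- the first directed edges of its trails, with at most $\binom{2sk}{j_1}$ choices;
- the lengths of the trails, with at most $2^k$ choices;
- the continuation at each tie.

At a tie at vertex $i$ there are at most $\deg_{G_1}(i)$ continuations, and $w_1$ contains the reciprocal of this number. So $w_1$ is at most the probability that independent simple random walks on $G_1$ follow these continuations, and those probabilities sum to at most one. Finally, there are at most $4^k$ choices of $B\subseteq V(H_1)$. Hence
$$\sum_{G,B}\Psi_1\le8^k\binom{2sk}{j_1}\sum_{G_1}\hat\psi_{G_1}^2\le C^ks^{j_1}.\tag{17}$$
The same bound holds for $\Psi_2$, with $j_2$ in place of $j_1$.

By (16), (17) and Cauchy–Schwarz over $(G,B)$, the group contributes at most
$$C^k(k/n)^{b/2}s^{(j+b)/2}\|g\|_2\le C^ks^{j/2}\|g\|_2,$$
because $sk\le n$. ∎
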